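# Sparsity vs. Statistical Independence after Whitening: A Sharp Trade-off for the Spike Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spike process places a unit impulse at a uniformly random one of $n$ locations. Bénichou and Saito showed that, for $n\ge5$, the standard basis is both a sparsest and a least statistically-dependent orthonormal basis for it. We ask what remains of this agreement if the coordinates must be exactly uncorrelated, as they are after whitening. The search then runs over the Karhunen–Loève bases, and we prove the following.

1) For $n\ge10$ the least dependent ones are two Householder reflections, whose mutual information is $\log n+2\log\mathrm e+o(1)$.

2) For $0\le p\le1$, if the expected $\ell^p$ cost is limited to $c$, the least sum of marginal entropies is
$$\tfrac12\Big[\log^2n-\Big(\tfrac{2\log c+p\log n}{2-p}\Big)^2\Big]_++O(\log n),$$
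provided that $c$ exceeds an explicit threshold, which is $O(\log n)$ and is bounded for fixed $p>0$.

3) The two criteria therefore conflict for every fixed $p<1$. For $p=1$, one of the two reflections is asymptotically sparsest.

4) A version of 2) holds for arbitrary spike probabilities, with the squared self-information in place of $\log^2n$.

## 1. Introduction

How much statistical independence must one give up to obtain a sparse representation? For the spike process, Bénichou and Saito (2001) found that the answer is none. When $n\ge5$, the standard basis is optimal among orthonormal bases under both criteria, and its mutual information stays below $\log\mathrm e\approx1.44$ bits.

Many algorithms for independent component analysis (ICA) could never return that basis. They first whiten the data and then search only over rotations (Hyvärinen et al., 2001). For the spike process this confines the search to the Karhunen–Loève bases (KLBs). Bénichou and Saito identified these as the orthonormal bases containing the constant vector, and set them aside because there are so many. We ask which KLB is the least dependent, and how the answer changes when it must also be sparse.

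Earlier work treats the two sides separately. Cheon and Shader (2000) proved that an $n\times n$ orthogonal matrix with a column free of zeros has at least $(\lfloor\log n\rfloor+3)n-2^{\lfloor\log n\rfloor+1}$ nonzero entries, a number attained by Haar-type matrices; see also Tremain (2011). Stögbauer et al. (2004) gave a two-dimensional example in which the least dependent coordinates are correlated. Saito (2001) studied spikes of Gaussian amplitude, for which every orthonormal basis is a KLB. Kuang et al. (2026) report an empirical frontier between sparsity and marginal entropy for learned features, in a setting where high entropy is the goal. We know of no earlier determination of the least dependent KLB for large $n$, or of a trade-off between the two costs among KLBs.

Our findings are as follows.

- Whitening raises the least mutual information from at most $\log\mathrm e$ to $\log n+O(1)$. For $n\ge10$ we find all the minimizers.
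- Sparsity raises it further. For fixed $0<p<1$ and a large enough constant bound on the $\ell^p$ cost, it becomes $\frac{2(1-p)}{(2-p)^2}\log^2n+O(\log n)$. We determine the trade-off for all larger bounds as well, with error $O(\log n)$.
- Every basis that asymptotically attains the trade-off is multiscale. Over an explicit range of scales, its vectors are distributed like those of the Haar basis.
- For $p=1$ the conflict disappears asymptotically.

Sections 2 and 3 fix the notation and the costs, and Section 4 compares two extreme bases. The results are stated in Section 5 and proved in Section 6 and the Appendices. Section 7 discusses their scope.

## 2. Notations and Terminology

We write $\log$ for $\log_2$, $[x]_+=\max(x,0)$, and $\mathbf 1=(1,\dots,1)^T$. We use the convention $|0|^0=0$. The binary entropy function is $f(x)=-x\log x-(1-x)\log(1-x)$. It satisfies $f(x)\le x\log(\mathrm e/x)$.

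The spike process is $\boldsymbol X=\boldsymbol e_J$, where $J$ is uniform on $\{1,\dots,n\}$ and $n\ge2$. Its covariance matrix is $I_n/n-\mathbf1\mathbf1^T/n^2$. Its KLBs are therefore, up to order and signs, the orthonormal bases
$$B=(\mathbf1/\sqrt n,\ \boldsymbol w_1,\dots,\boldsymbol w_{n-1}).$$
We denote this family by $\mathrm{KL}(n)$.

Following Bénichou and Saito, the *class* of a vector is the number of distinct values among its entries, and its *index* is the list of their multiplicities. The coordinate $\boldsymbol w^T\boldsymbol X$ of a vector of index $(\alpha_1,\dots,\alpha_k)$ has entropy
$$\frac1n\log\frac{n^n}{\prod_\ell\alpha_\ell^{\alpha_\ell}}.\tag{2.1}$$

## 3. Sparsity vs. Statistical Independence after Whitening

### 3.1 The two costs

For $0\le p\le1$, the sparsity cost and the dependence cost of an orthonormal basis are
$$\mathcal C_p(B)=E\|B^T\boldsymbol X\|_p^p,\qquad \mathcal C_H(B)=\sum_iH\big((B^T\boldsymbol X)_i\big).$$
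Here $H$ is the discrete Shannon entropy. The mutual information of the coordinates is $\mathcal C_H(B)-\log n$. A minimizer of $\mathcal C_H$ is called a *least statistically-dependent basis* (LSDB).

### 3.2 White systems

More generally, let $J$ take the values $1,\dots,n$ with probabilities $\pi_j>0$. A *white system* is a list $\Phi=(\varphi_1,\dots,\varphi_{n-1})$ of real functions such that $1,\varphi_1,\dots,\varphi_{n-1}$ is an orthonormal basis of $L^2(\pi)$. With $Y_i=\varphi_i(J)$, put
$$\mathcal S_p(\Phi)=\sum_iE|Y_i|^p,\qquad\mathcal C_H(\Phi)=\sum_iH(Y_i).$$
The matrix with rows $(\sqrt{\pi_j})_j$ and $(\sqrt{\pi_j}\,\varphi_i(j))_j$ is orthogonal. Hence
$$\sum_i\varphi_i(j)\varphi_i(k)=-1\qquad(j\ne k).\tag{3.1}$$

If a random vector takes $n$ affinely independent values, the white systems are exactly the possible results of centering, whitening and rotating it. Our results thus apply, for example, to any training dataset of $n$ affinely independent signals.

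For the spike process, $\varphi_i(j)=\sqrt n\,w_i(j)$ identifies $\mathrm{KL}(n)$ with the white systems, and
$$\mathcal C_H(B)=\mathcal C_H(\Phi),\qquad\mathcal C_p(B)=n^{-p/2}\big(1+\mathcal S_p(\Phi)\big).\tag{3.2}$$

## 4. Two Extreme Examples

Let $n$ be a power of two. The Haar basis is a KLB with $\mathcal C_0=1+\log n$. Its level $d$, for $0\le d<\log n$, consists of $2^d$ vectors, each of entropy $f(2^{-d})+2^{-d}$. That level costs $d+O(1)$ bits, so $\mathcal C_H=\frac12\log^2n+O(\log n)$.

Now let $n\ge2$ be arbitrary, and consider the Householder reflections
$$R_\pm=I_n-\frac{\boldsymbol z_\pm\boldsymbol z_\pm^T}{n\mp\sqrt n},\qquad\boldsymbol z_\pm=\mathbf1\mp\sqrt n\,\boldsymbol e_1.\tag{4.1}$$
Their first column is $\pm\mathbf1/\sqrt n$, so they are KLBs. For $j\ge2$, their $j$th column is $\boldsymbol e_j-\boldsymbol z_\pm/(n\mp\sqrt n)$. When $n\ge10$ this column has index $(1,1,n-2)$, and hence entropy
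$$h_*=\log n-\frac{n-2}n\log(n-2).$$
Thus $\mathcal C_H(R_\pm)=(n-1)h_*=2\log n+2\log\mathrm e+o(1)$, which is far below the Haar value. On the other hand, $\mathcal C_0(R_\pm)=n$.

## 5. The Whitened Spike Process

### 5.1 The LSDB among $\mathrm{KL}(n)$

**Theorem 5.1.** *Let $n\ge10$. Every $B\in\mathrm{KL}(n)$ satisfies $\mathcal C_H(B)\ge(n-1)h_*$. Equality holds exactly for $R_+$ and $R_-$, up to the order and signs of the basis vectors and a permutation of the locations.*

**Remark 5.2.** The bound fails for $n=9$. Place a Fano plane on the locations $1,\dots,7$. Take the seven vectors $\mathbf1_L-\mathbf1/3$, where $L$ is a line, together with $\boldsymbol e_8-\boldsymbol e_9$ and $\mathbf1$. Two lines meet in one point, so these vectors are orthogonal. After normalization they form a KLB of cost $7f(1/3)+h_*\approx7.41$, whereas $8h_*\approx7.89$.

### 5.2 The LSDB under a sparsity constraint

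Put
$$F_p(n,c)=\frac12\left[\log^2n-\Big(\frac{2\log c+p\log n}{2-p}\Big)^2\right]_+,\qquad
\gamma_p(n)=\min\Big\{\lceil\log n\rceil,\ \frac1{1-2^{-p/2}}\Big\},$$
with $\gamma_0(n)=\lceil\log n\rceil$. Our main result is the following.

**Theorem 5.3.** *Let $n\ge2$, $0\le p\le1$ and $c\ge1$.*

(a) *Every $B\in\mathrm{KL}(n)$ with $\mathcal C_p(B)\le c$ satisfies $\mathcal C_H(B)\ge F_p(n,c)-55\log n$.*

(b) *If $c\ge2\gamma_p(n)+1$, some $B\in\mathrm{KL}(n)$ with $\mathcal C_p(B)\le c$ satisfies $\mathcal C_H(B)\le F_p(n,c)+28\log n$.*

The basis in (b) keeps the fine levels of a Haar basis and replaces its $k$ coarsest levels by one Householder reflection. This saves about $k^2/2$ bits and adds $O(2^{k(1-p/2)}n^{-p/2})$ to $\mathcal C_p$. Part (a) says that no other use of the sparsity budget does substantially better.

**Corollary 5.4.**

(a) *Fix $0<p\le1$ and $c\ge1+2/(1-2^{-p/2})$. As $n\to\infty$, the least $\mathcal C_H$ among KLBs with $\mathcal C_p\le c$ is*
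$$\frac{2(1-p)}{(2-p)^2}\log^2n+O(\log n).$$

(b) *If $B\in\mathrm{KL}(n)$ and $\mathcal C_H(B)\le K\log n$, then $\mathcal C_p(B)\ge4^{-K-55}\,n^{1-p}$ for all $0\le p\le1$.*

The order $n^{1-p}$ in (b) is attained by $R_-$. For $p=0$, part (b) says that a KLB whose dependence is within a constant factor of the minimum has a positive proportion of nonzero entries.

The optimal bases must also look like wavelet bases. Call the *width* $k_i$ of $\boldsymbol w_i$ the number of its entries that differ from its most frequent entry.

**Corollary 5.5.** *Fix $0\le p\le1$ and $\alpha\ge0$ such that $\nu=(2\alpha+p)/(2-p)<1$. Suppose that $B_n\in\mathrm{KL}(n)$ satisfy*
$$\mathcal C_p(B_n)\le n^{\alpha+o(1)},\qquad\mathcal C_H(B_n)\le\Big(\frac{1-\nu^2}2+o(1)\Big)\log^2n.$$
*Then, for every fixed $\theta\in(0,1-\nu)$,*
$$\frac1n\sum_{i:\,k_i\le n^\theta}k_i=(\theta+o(1))\log n.$$

Such sequences exist by Theorem 5.3(b). The conclusion is the same count as for the Haar basis, where each octave of widths covers every location once.

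### 5.3 The case $p=1$

The coefficient in Corollary 5.4(a) vanishes at $p=1$. In fact much more is true there.

**Proposition 5.6.** *For $n\ge2$, every $B\in\mathrm{KL}(n)$ satisfies $\mathcal C_1(B)\ge\mathcal C_1(R_-)-(\ln n)/n$. Moreover, $\mathcal C_1(R_-)\to2$ as $n\to\infty$.*

### 5.4 Spikes with unequal probabilities

Let $\pi$ be arbitrary, and let $\iota=\log(1/\pi_J)$ be the self-information. Put
$$V=(E\iota^2)^{1/2},\qquad\Psi(x)=\tfrac12E[\iota^2-x^2]_+\quad(x\ge0).$$

Fix a binary prefix code with the Shannon lengths $\lceil\log(1/\pi_j)\rceil$ (Cover and Thomas, 1991). For a binary word $\omega$, let $A_\omega$ be the set of $j$ whose codeword begins with $\omega$. Call $\omega$ *branching* if $A_{\omega0}$ and $A_{\omega1}$ are both nonempty. For such $\omega$, let $g_\omega$ be
$$\mathbf1_{A_{\omega0}}/\pi(A_{\omega0})-\mathbf1_{A_{\omega1}}/\pi(A_{\omega1}),$$
normalized in $L^2(\pi)$. These $n-1$ functions form a white system $\Phi_0$, the unbalanced Haar system of the code (Girardi and Sweldens, 1997).

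**Theorem 5.7.** *Let $0\le p\le1$, $s\ge1$ and $\lambda=\frac2{2-p}\log s$.*

(a) *Every white system with $\mathcal S_p(\Phi)\le s$ satisfies $\mathcal C_H(\Phi)\ge\Psi(\lambda)-53V-2$.*

(b) *If $s\ge2\mathcal S_p(\Phi_0)$, some white system with $\mathcal S_p(\Phi)\le s$ satisfies $\mathcal C_H(\Phi)\le\Psi(\lambda)+20V+6$.*

The main term ranges up to $V^2/2$, while the error is $O(V+1)$. Neither bound involves $n$ explicitly.

## 6. Proofs of Propositions and Theorems

### 6.1 Proof of Theorem 5.1

Define the *excess* of a nonconstant basis vector as $\Delta=n(H-h_*)$, where $H$ is the entropy of its coordinate. By (2.1),
$$\Delta=\log\frac{(n-2)^{n-2}}{\prod_\ell\alpha_\ell^{\alpha_\ell}}.$$
We must show that the total excess is nonnegative.

Call a vector *basic* if its index is $(1,1,n-2)$, so that $\Delta=0$. Any other index with at least three parts is majorized by $(n-3,2,1)$. Since entropy is Schur-concave, such an index has
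$$\Delta\ge\log\frac{(n-2)^{n-2}}{4(n-3)^{n-3}}\ge\log\frac{n-2}2\ge2.\tag{6.1}$$

For the index $(a,n-a)$ with $a\le n/2$,
$$\Delta=\log\Big[\frac{(n-2)^{a-2}}{a^a}\Big(1+\frac{a-2}{n-a}\Big)^{n-a}\Big].$$
This increases with $a$, and it is nondecreasing in $n$ when $a\ge2$. Estimating $a=1$ directly and evaluating the other cases at $n=10$, we obtain:

| $a$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| lower bound for $\Delta$ | $-\log(\mathrm e(n-1))$ | $-2$ | $-0.5$ | $0.4$ | $0.7$ |

Call a class 2 vector *light* if $a\le3$. Only light vectors can have negative excess.

A class 2 vector orthogonal to $\mathbf1$ is a multiple of $\mathbf1_S-(a/n)\mathbf1$ with $|S|=a$. Two of them are orthogonal only if $|S\cap S'|=aa'/n$, so that
$$n\mid aa'.\tag{6.2}$$
Since $n\ge10$, a KLB contains at most one light vector.

Write a basic vector as $\boldsymbol w=\boldsymbol v+b\mathbf1$, where $\boldsymbol v$ has exactly two nonzero entries and these are distinct. The support of $\boldsymbol v$ is the *edge* of $\boldsymbol w$. From $\boldsymbol v^T\mathbf1=-nb$ we get
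$$\boldsymbol w^T\boldsymbol w'=\boldsymbol v^T\boldsymbol v'-nbb'.\tag{6.3}$$
Call $\boldsymbol w$ a *dipole* if $b=0$. A vector orthogonal to a dipole takes equal values at the two ends of its edge. Hence the edge of a dipole is disjoint from the edge of every other basic vector in the basis.

Suppose that the basis contains a light vector, with set $S$ of size $a$. Every other nonconstant basis vector then sums to zero both on $S$ and on its complement. Scale a basic non-dipole so that $b=1$. Its $\boldsymbol v$ must have one entry $-a$ in $S$ and one entry $-(n-a)$ outside $S$. For two such vectors,
$$\boldsymbol v^T\boldsymbol v'\in\{0,\ a^2,\ (n-a)^2,\ a^2+(n-a)^2\}.$$
Since $a^2<n<(n-a)^2$, they are not orthogonal, by (6.3). So there is at most one basic non-dipole, and all edges are disjoint. It follows that at least $n-2-\lfloor n/2\rfloor\ge3$ nonconstant vectors are neither light nor basic. There are three cases.

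- **$a=1$.** By (6.2), these three vectors have class at least 3. By (6.1), the total excess is at least $3\log\frac{n-2}2-\log(\mathrm e(n-1))>0$.
- **$a=2$.** By (6.2), any of them that has class 2 has $a'=n/2\ge5$. The total excess is at least $3(0.7)-2>0$.
- **$a=3$.** The total excess is at least $3(0.4)-0.5>0$.

If there is no light vector, every excess is nonnegative, and it is zero only for basic vectors. This proves the inequality. The equality case is the following lemma, proved in Appendix A.

**Lemma 6.1.** *For $n\ge10$, the only KLBs whose nonconstant vectors are all basic are $R_\pm$, up to the symmetries in Theorem 5.1.* □

### 6.2 Two estimates on the self-information

Let $q(x)=\Pr\{\iota>x\}$. Then $\Psi(x)=\int_x^\infty t\,q(t)\,dt$ and $t\,q(t)\le E\iota\le V$. Hence
$$0\le\Psi(x)-\Psi(y)\le(y-x)V\qquad(0\le x\le y).\tag{6.4}$$

If $a\ge b\log\mathrm e\ge0$, the function $u\mapsto u(a+b\log(1/u))$ is nondecreasing on $[0,1]$, with value $0$ at $0$. Since $q(x)\le\min(1,V^2/x^2)$, integration gives
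$$\int_0^\infty q(x)\Big(a+b\log\frac1{q(x)}\Big)dx\le2(a+b\log\mathrm e)V.\tag{6.5}$$
The integrand in (6.5) is nonincreasing in $x$.

### 6.3 Proof of Theorem 5.7(a)

Let $b_i$ be a most probable value of $Y_i$, and let $\kappa_i=\Pr\{Y_i\ne b_i\}$. A coordinate can have small entropy without being sparse, because its background value $b_i$ need not vanish. We therefore sort the coordinates by $\kappa_i$. For $\tau>0$ put
$$\Lambda(\tau)=\{i:\kappa_i\le\tau\},\qquad r(\tau)=n-1-|\Lambda(\tau)|,\qquad d_j(\tau)=\#\{i\in\Lambda(\tau):\varphi_i(j)\ne b_i\},$$
and
$$T(\tau)=\sum_i\min(\kappa_i,\tau)=E\,d_J(\tau)+\tau\,r(\tau).\tag{6.6}$$
Both $d_j$ and $T$ are nondecreasing in $\tau$.

We first claim that
$$\mathcal C_H(\Phi)\ge\int_2^\infty T(2^{-x})\,dx.\tag{6.7}$$
If $\kappa_i\le1/4$, then
$$\int_2^\infty\min(\kappa_i,2^{-x})\,dx=\kappa_i\Big(\log\frac1{\kappa_i}-2+\log\mathrm e\Big)\le f(\kappa_i)\le H(Y_i).$$
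If $\kappa_i>1/4$, the integral equals $(\log\mathrm e)/4<\log(4/3)$. Moreover $H(Y_i)\ge\log(4/3)$, since no value of $Y_i$ has probability above $3/4$. Summing over $i$ proves (6.7).

Put $x_0=\lambda+13$ and $\tau_*=2^{-x_0}$. The next lemma is the only place where the sparsity constraint is used. It says that, outside a small set of locations, the numbers $d_j$ obey a Kraft inequality, as the lengths of a code would.

**Lemma 6.2.** *For $0<\tau\le\tau_*$ there is a set $G(\tau)\subseteq\{1,\dots,n\}$ such that*
$$\Pr\{J\notin G(\tau)\}\le\tfrac12(\tau/\tau_*)^{1/2},\qquad\sum_{j\in G(\tau)}2^{-d_j(\tau)}\le r(\tau)+1.$$

The proof is in Appendix B. Discarding the exceptional locations would lose too much. In Appendix C we instead treat each location at the first scale where it is not exceptional, and obtain the following.

**Lemma 6.3.** *For $x\ge x_0$,*
$$T(2^{-x})\ge E[\iota-x]_+-\varepsilon(x),\qquad\text{where}\quad\varepsilon(x)=q(x)\Big(13+4\log\frac1{q(x)}\Big)+2^{-x}.$$

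The function $\varepsilon$ is nonincreasing, and $\int_0^\infty\varepsilon\le38V+2$ by (6.5). In (6.7), use $T(2^{-x})\ge T(2^{-x_0})$ for $x\le x_0$, and then apply Lemma 6.3. This gives
$$\begin{aligned}
\mathcal C_H(\Phi)&\ge(x_0-2)E[\iota-x_0]_++\tfrac12E[\iota-x_0]_+^2-\int_0^\infty\varepsilon(x)\,dx\\
&\ge\Psi(x_0)-2V-38V-2.
\end{aligned}$$
Finally, $\Psi(x_0)\ge\Psi(\lambda)-13V$ by (6.4). □

### 6.4 Proof of Theorem 5.7(b)

Fix an integer $k\ge0$. Partition $\{1,\dots,n\}$ into the nonempty sets $A_\omega$ with $|\omega|=k$ and the singletons whose codewords are shorter than $k$. There are $N\le2^k$ cells $P_0,\dots,P_{N-1}$. Let $m_a$ be the mass of $P_a$, and label the cells so that $m_0$ is the smallest mass.

The $n-N$ functions $g_\omega$ with $|\omega|\ge k$ have mean zero on every cell. Add to them
$$\psi_a=\frac{\mathbf1_{P_a}}{\sqrt{m_a}}-\frac{\sqrt{m_a}}{1+\sqrt{m_0}}\,\xi\quad(1\le a<N),\qquad\text{where}\quad\xi=1+\frac{\mathbf1_{P_0}}{\sqrt{m_0}}.$$
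We have $E\xi=1+\sqrt{m_0}$, $E\xi^2=2(1+\sqrt{m_0})$ and $E[\xi\mathbf1_{P_a}]=m_a$. So the $\psi_a$ are orthonormal with mean zero. They are constant on cells, and we obtain a white system $\Phi_k$.

*Sparsity.* Since $|\cdot|^p$ is subadditive and $p\le1$,
$$E|\psi_a|^p\le m_a^{1-p/2}+m_a^{p/2}+m_a^{p/2}m_0^{1-p/2}\le3m_a^{p/2}.$$
By concavity, $\sum_am_a^{p/2}\le N^{1-p/2}$. Hence
$$\mathcal S_p(\Phi_k)\le\mathcal S_p(\Phi_0)+3\cdot2^{k(1-p/2)}.\tag{6.8}$$

*Entropy of the $\psi_a$.* The function $\psi_a$ is determined by $\mathbf1_{P_a}$ and $\mathbf1_{P_0}$. Since $m_0\le m_a\le1-m_0$, its entropy is at most $f(m_a)+f(m_0)\le2f(m_a)$. The sum over $a$ is at most $2H(J)+2\log\mathrm e\le2V+3$.

*Entropy of the $g_\omega$.* With $\mu_\omega=\pi(A_\omega)$, the entropy of $g_\omega$ is at most
$$f(\mu_\omega)+\mu_\omega\le\mu_\omega\big(3+\log(1/\mu_\omega)\big).$$
There are at most $2^d$ branching words of length $d$. Their sets are disjoint and contain only locations with codewords longer than $d$, so their total mass is at most $q(d)$. By concavity and the monotonicity noted in Section 6.2, they contribute at most
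$$d\,q(d)+q(d)\big(3+\log(1/q(d))\big).$$
Now
$$\sum_{d\ge k}d\,q(d)\le k\,q(k)+\int_k^\infty(t+1)q(t)\,dt\le\Psi(k)+2V.$$
By (6.5), the remaining terms sum to at most $3+9V$. Altogether,
$$\mathcal C_H(\Phi_k)\le\Psi(k)+13V+6.$$

If $s<6$, take $k=0$. Otherwise take $k=\lfloor\frac2{2-p}\log(s/6)\rfloor$. In both cases $\mathcal S_p(\Phi_k)\le s$, using (6.8) in the second case, and $\lambda-7\le k\le\lambda$. Now apply (6.4). □

### 6.5 Proof of Theorem 5.3

Here $\iota=V=\log n\ge1$, so $\Psi(x)=\frac12[\log^2n-x^2]_+$. By (3.2), part (a) is Theorem 5.7(a) with $s=cn^{p/2}$.

For part (b), Hölder's inequality gives $E|g_\omega|^p\le\mu_\omega^{1-p/2}$. Summing over the at most $2^d$ words of each length $d<\lceil\log n\rceil$, we get
$$\mathcal S_p(\Phi_0)\le\sum_{d<\lceil\log n\rceil}2^{dp/2}\le n^{p/2}\gamma_p(n).$$
So Theorem 5.7(b) applies with $s=cn^{p/2}-1$. Since $c\ge3$, we have $s\ge\frac23cn^{p/2}$. Thus $\lambda$ is within $2$ of $(2\log c+p\log n)/(2-p)$. By (6.4), the resulting basis has $\mathcal C_H\le F_p(n,c)+22\log n+6$. □

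### 6.6 Proof of Corollary 5.4

Part (a) follows by substitution in Theorem 5.3.

For part (b), take $c=\mathcal C_p(B)$, which is at least $1$, and put $\lambda=(2\log c+p\log n)/(2-p)\ge0$. Theorem 5.3(a) gives
$$(\log n-\lambda)(\log n+\lambda)\le2(K+55)\log n.$$
Hence $\lambda\ge\log n-2(K+55)$, and so $\log c\ge(1-p)\log n-2(K+55)$. □

### 6.7 Proof of Corollary 5.5

Here $\kappa_i=k_i/n$. Apply Section 6.3 with $s=n^{p/2}\max(\mathcal C_p(B_n),n^\alpha)$, so that $x_0=(\nu+o(1))\log n$. For $0\le u\le1$ put
$$t_n(u)=\frac{T(n^{-u})}{\log n},\qquad t(u)=1-\max(u,\nu).$$
Since $q$ takes only the values $0$ and $1$, we have $\varepsilon\le14$. Lemma 6.3 and the monotonicity of $T$ give $t_n\ge t-o(1)$ uniformly. On the other hand, (6.7) gives
$$\int_{2/\log n}^1t_n\le\frac{1-\nu^2}2+o(1)=\int_0^1t+o(1).$$
Therefore $\int_{2/\log n}^1|t_n-t|\to0$. As each $t_n$ is monotone and $t$ is continuous, $t_n\to t$ locally uniformly on $(0,1)$.

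Take $\tau=n^{\theta-1}$. Then $T(\tau)$ and $T(\tau/2)$ both equal $(\theta+o(1))\log n$. Consequently
$$\tau\,r(\tau)\le2\big(T(\tau)-T(\tau/2)\big)=o(\log n).$$
The sum in the corollary equals $T(\tau)-\tau\,r(\tau)$. □

### 6.8 Proof of Proposition 5.6

We use the determinant inequality of Schinzel (1978), and include the argument for the case we need. Put $a_i=\|\boldsymbol w_i\|_1/2$. Since $\boldsymbol w_i$ sums to zero, $\boldsymbol w_i/a_i$ is a convex combination of vectors $\boldsymbol e_j-\boldsymbol e_k$.

A matrix whose columns are $\mathbf1$ and $n-1$ such differences has determinant $0$ or $\pm n$. Indeed, adding all other rows to the first turns that row into $(n,0,\dots,0)$. The complementary minor is a minor of the incidence matrix of a directed graph, so it is $0$ or $\pm1$.

By multilinearity, $1=|\det B|\le\sqrt n\prod_ia_i$. Hence
$$\sum_ia_i\ge n-1+\sum_i\ln a_i\ge n-1-\tfrac12\ln n,$$
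and $n\,\mathcal C_1(B)\ge\sqrt n+2(n-1)-\ln n$.

Each nonconstant column of $R_-$ has a single positive entry, equal to $1-1/(n+\sqrt n)$. Therefore
$$n\,\mathcal C_1(R_-)=\sqrt n+2(n-1)\Big(1-\frac1{n+\sqrt n}\Big),$$
and both assertions follow. □

## 7. Discussion

For one and the same process, the least mutual information has three different orders. It is bounded among all orthonormal bases. It is of order $\log n$ among uncorrelated ones. It is of order $\log^2n$ among uncorrelated ones with a large fixed bound on $\mathcal C_p$, $0<p<1$. Decorrelation is necessary for exact independence, but it can be a costly constraint when only approximate independence is possible.

The choice of $p$ also matters. With $p=1$, a single basis is exactly least dependent for $n\ge10$ and asymptotically sparsest. With any fixed $p<1$, no KLB comes within a constant factor of both optima as $n\to\infty$. An observed agreement between $\ell^1$ sparse coding and ICA therefore need not carry over to stronger sparsity penalties.

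The results have limits. We have not optimized the constants, so Theorem 5.3 is informative only for large $n$. For $c<2\gamma_p(n)+1$ we give only the lower bound. Decorrelation cannot be weakened to small pairwise correlations, since the standard basis has correlations $-1/(n-1)$.

It remains open to find the coefficient of $\log n$ in Theorem 5.3. It would also be interesting to know the trade-off when the correlation matrix is only close to the identity in operator norm, and when noise is added so that differential entropy replaces discrete entropy.

## Appendix A. Proof of Lemma 6.1

Suppose that there are $t$ dipoles. The vectors $\boldsymbol v$ of the $n-1-t$ non-dipoles are linearly independent, because their projections onto $\mathbf1^\perp$ are the basis vectors. They are supported on the $n-2t$ locations not used by dipoles. Hence $t\le1$, and there are at least $8$ non-dipoles.

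By (6.3), their edges meet pairwise. Pairwise intersecting edges either lie in a triangle or share a point. A triangle supports only three independent vectors, so the edges share a point, which we call location $1$.

Rescale each non-dipole so that $\boldsymbol v=(1-y)\boldsymbol e_j+y\boldsymbol e_1$ and $b=-1/n$. By independence, each $j$ occurs at most twice, so at least four values of $j$ occur. For two vectors with different $j$, (6.3) gives $yy'=1/n$.

Any one of these vectors belongs to a triple with three different values of $j$. The three equations for that triple give $y^2=1/n$. The same equations then force all the $y$ to have the same sign.

No $j$ can now occur twice. Thus $n-1-t\le n-2t-1$, and so $t=0$. With $y=\pm1/\sqrt n$, the nonconstant basis vectors are proportional to
$$(1-y)\boldsymbol e_j+y\boldsymbol e_1-\frac{\mathbf1}n=(1-y)\Big(\boldsymbol e_j-\frac{\boldsymbol z_\pm}{n\mp\sqrt n}\Big),\qquad j=2,\dots,n.$$
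These are the columns of (4.1), up to scale. □

## Appendix B. Proof of Lemma 6.2

We drop $\tau$ from the notation. Let $v_i=\varphi_i-b_i$. This function has mean $-b_i$ and second moment $1+b_i^2$, and it vanishes outside a set of probability $\kappa_i$. By the Cauchy–Schwarz inequality, $b_i^2\le\kappa_i(1+b_i^2)$.

For $i\in\Lambda$ we have $\kappa_i\le\tau\le1/2$. Hence $b_i^2\le2\tau$ and $E|Y_i|^p\ge|b_i|^p/2$. Since $s=2^{\lambda(1-p/2)}$ and $1-p/2\ge1/2$,
$$\beta:=\sum_{i\in\Lambda}b_i^2\le(2\tau)^{1-p/2}\sum_{i\in\Lambda}|b_i|^p\le2\big(2^{\lambda+1}\tau\big)^{1-p/2}\le2^{-5}(\tau/\tau_*)^{1/2}.$$

Put $\zeta=\sum_{i\in\Lambda}b_i\varphi_i$ and $G=\{j:\zeta(j)>-1/4\}$. By orthonormality, $E\zeta^2=\beta$. So $\Pr\{J\notin G\}\le16\beta$, which is the first assertion.

For distinct $j,k\in G$, the identity (3.1) gives
$$\sum_{i\in\Lambda}v_i(j)v_i(k)+\sum_{i\notin\Lambda}\varphi_i(j)\varphi_i(k)=-1-\zeta(j)-\zeta(k)+\beta<0.\tag{B.1}$$

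We now use the random-deletion argument for bipartite coverings that goes back to Hansel (1964) and Katona and Szemerédi (1967). Choose independent uniform signs $\sigma_i$ for $i\in\Lambda$. Say that $j\in G$ *survives* if $\sigma_iv_i(j)\ge0$ for all $i\in\Lambda$. This has probability $2^{-d_j}$.

If $j$ and $k$ both survive, the first sum in (B.1) is nonnegative, so the second is negative. The vectors $(\varphi_i(j))_{i\notin\Lambda}\in\mathbf R^r$ of the survivors therefore have pairwise negative inner products. A family with this property in $\mathbf R^r$ has at most $r+1$ members (Rankin, 1955). Taking the expected number of survivors gives the second assertion. □

## Appendix C. Proof of Lemma 6.3

Let $A$ be the event $\{\iota>x\}$, and write $q=q(x)$. If $q=0$ there is nothing to prove. Otherwise, for integers $\ell\ge0$ put
$$\tau_\ell=4^{-\ell}2^{-x},\qquad\rho_\ell=1+\frac{\tau_\ell\,(r(\tau_\ell)+1)}q.$$
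The $\rho_\ell$ are bounded and at least $1$, so some $L$ maximizes $2^{-\ell}\rho_\ell$. Write $\rho=\rho_L$ and $d_j=d_j(\tau_L)$. By maximality,
$$L\le\log\rho,\qquad r(\tau_{L+h})+1\le\frac{q\,\rho_{L+h}}{\tau_{L+h}}\le8^h\,\frac{q\rho}{\tau_L}\quad(h\ge0).\tag{C.1}$$

By Lemma 6.2, $\Pr\{J\notin G(\tau_\ell)\}\le2^{-\ell-1}$. So for each $j$ there is a least $\eta_j\ge0$ with $j\in G(\tau_{L+\eta_j})$, and $\Pr\{\eta_J\ge h\}\le2^{-h}$. Consequently
$$E[\eta_J\mathbf1_A]\le\sum_{h\ge1}\min(q,2^{-h})\le q\Big(2+\log\frac1q\Big).\tag{C.2}$$

Group the locations by the value $h$ of $\eta_j$. Using $d_j\ge d_j(\tau_{L+h})$, Lemma 6.2 and (C.1), we find
$$\sum_j2^{-d_j-4\eta_j}\le\sum_{h\ge0}16^{-h}\big(r(\tau_{L+h})+1\big)\le\frac{2q\rho}{\tau_L}.$$
Since $2^\iota=1/\pi_J$, Jensen's inequality gives
$$E[\iota-d_J-4\eta_J\mid A]\le\log\Big(\frac1q\sum_j2^{-d_j-4\eta_j}\Big)\le1+\log\rho+x+2L\le x+1+3\log\rho.$$
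Multiply by $q$, and use (C.2) and $d_J\ge0$. This yields
$$E\,d_J\ge E[\iota-x]_+-q\Big(9+4\log\frac1q+3\log\rho\Big).$$

By the definition of $\rho$, we have $\tau_L\,r(\tau_L)=q(\rho-1)-\tau_L$. So (6.6) gives
$$T(2^{-x})\ge T(\tau_L)\ge E[\iota-x]_+-q\Big(10+4\log\frac1q\Big)+q(\rho-3\log\rho)-2^{-x}.$$
Since $\rho-3\log\rho\ge-3$ for all $\rho>0$, the lemma follows. □
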